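# The Smallest Possible Average Number of Shadow Vertices and Pivot Steps in the Rotation-Symmetry-Model

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We study the effort of the Simplex-Method on the linear programs

$$\text{maximize } v^Tx \ \text{ over }\ X=\{x\in\mathbb R^n \mid a_1^Tx\le 1,\dots,a_m^Tx\le 1\},\qquad m\ge n\ge 2. \tag{1}$$

In Borgwardt's Rotation-Symmetry-Model (RSM), the vectors $a_1,\dots,a_m,v$ and a second objective $u$ are drawn independently from one rotation-invariant distribution on $\mathbb R^n\setminus\{0\}$. Such data are almost surely *nondegenerate*: no $n$ of the vectors are linearly dependent, and no $n+1$ of the $a_i$ lie on an affine hyperplane.

For an index set $\Delta$ of size $n$, let $x_\Delta$ solve $a_i^Tx=1$ for $i\in\Delta$, and let $CC(a_\Delta)$ be the convex cone generated by these $a_i$. A vertex $x_\Delta$ of $X$ is a **shadow vertex** if $CC(a_\Delta)$ contains a nonzero vector of $Span(u,v)$. We consider three random variables:

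- $S$, the number of shadow vertices, which measures the effort of Phase II;
- $Z\in\{0,1\}$, the number of optimal vertices;
- $s_t$, the number of steps of the Dimension-By-Dimension-Algorithm, which solves (1) completely.

By estimating the quotient $E_{m,n}(S)/E_{m,n}(Z)$ from above, Borgwardt [6], [7] proved for all RSM-distributions that

$$E_{m,n}(S)\le \text{Const. } m^{\frac1{n-1}}n^2,\qquad E_{m,n}(s_t)\le \text{Const. } m^{\frac1{n-1}}n^3. \tag{2}$$

These bounds concern the least favourable distribution. We ask about the other end of the model: *how small can these averages be, and which distributions make them smallest?*

The lower bounds known to us do not answer this. Those of [5], [8] and [4] hold for special distributions and for $m$ very large compared with $n$. The quadratic bound of Adler and Megiddo [1] concerns another algorithm and another model, and the bound of Black and Criado [3] depends on edge lengths. Heavy tails are known to make $S$ small. In the plane, Carnal [10] found the limit $4$ as $m\to\infty$ for slowly varying tails.

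Put $B_{m,n}=2^{-m}\sum_{i\ge n}\binom mi$. By Wendel's formula [14] this is $E_{m,n}(Z)$. We shall prove

$$\inf_{RSM}E_{m,n}(S)=2n\,B_{m,n}\qquad\text{for all } m\ge n\ge2, \tag{3}$$

$$\inf_{RSM}E_{m,n}(s_t)=\Big(\frac1{\pi^2}+o(1)\Big)n^2\qquad\text{for } n\to\infty,\text{ uniformly in } m\ge 3n. \tag{4}$$

So the infimum of Borgwardt's quotient is exactly $2n$, the number of shadow vertices of a cube. The lower bound in (3) needs only symmetry under the sign changes $a_i\to-a_i$, and it extends to all face numbers. The two infima are approached by different distributions. Extremely heavy tails yield (3), but they cost the complete algorithm about $n^2/6$ steps. Somewhat lighter tails yield (4).

Section 2 proves (3). Sections 3 to 6 prove (4), using two devices from [6]: the comparison with $Z$, and the invariance of marginal distributions under projection. Constants in $O(\cdot)$ are absolute, and $\gamma,\gamma'$ denote independent standard normal variables.

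## 2 Comparison with a Centrally Symmetric Polyhedron

Call random data *sign-symmetric* if they are almost surely nondegenerate and their joint distribution is unchanged when any one $a_i$ is replaced by $-a_i$. Independence is not required.

Fix the data. Choose uniformly a sign vector $\varepsilon\in\{\pm1\}^m$ and a subset $K\subset\{1,\dots,m\}$, and put

$$X^\varepsilon=\{x\mid \varepsilon_ia_i^Tx\le1\text{ for all }i\},\qquad \tilde X=\{x\mid |a_i^Tx|\le 1\text{ for all } i\in K\}. \tag{5}$$

For sign-symmetric data, $X^\varepsilon$ is distributed like $X$. The following observation has a relative for Poisson processes in [11].

**Lemma 1:** *If $|a_i^Tx|=1$ for all $i\in J$, then*

$$P(x\in X^\varepsilon,\ \varepsilon_ia_i^Tx=1\text{ for } i\in J)=P(x\in\tilde X,\ J\subset K).$$

*Proof.* Let $\ell$ be the number of indices with $|a_i^Tx|>1$. The left event prescribes $|J|+\ell$ signs. The right event prescribes for the same indices whether they belong to $K$. ∎

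Call a count *local* if it is a sum over those sets of at most $n$ restrictions whose *foot point* is feasible, with weights depending only on these restrictions and on $u,v$. Here the foot point is the point of least norm on the intersection of their hyperplanes. By Lemma 1, **every local count has the same expectation for $X$ and for $\tilde X$.**

Clearly $S$ and $Z$ are local. So is the number $f_{n-j}$ of faces of dimension $n-j$. Indeed, the face with active set $I$ is nonempty exactly if there is a set $J\supset I$ whose foot point $\sum_{i\in J}c_ia_i$ is feasible and has $c_i<0$ on $J\setminus I$. These are the optimality conditions for the point of least norm in the face, and $J$ is unique by nondegeneracy.

It remains to look at $\tilde X$. Let $N=|K|$, so that $P(N\ge n)=B_{m,n}$.

- If $N<n$, then $\tilde X$ is the product of an $N$-dimensional parallelepiped and a subspace, and $S=Z=0$.
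- If $N\ge n$, then $\tilde X$ is a simple, centrally symmetric polytope, and $Z=1$. Its shadow vertices form a cycle of edges which contains $-x$ along with $x$. These two vertices have no active restriction in common, and each edge exchanges only one. Hence $S\ge2n$.

For the faces we use Stanley's theorem [13], whose case $j=n$ is due to Bárány and Lovász [2]. In polar form it says that a simple, centrally symmetric $n$-polytope has at least $2^j\binom nj$ faces of dimension $n-j$.

To see that nothing has been lost, consider for $0<\alpha\le1$ the RSM-distribution

$$D_\alpha:\qquad a_i=g_i/b_i,\qquad b_i=U_i^{1/\alpha}, \tag{6}$$

where the $g_i$ are standard Gaussian vectors, the $U_i$ are uniform on $[0,1]$, and all are independent. Fix $g_i,U_i,K$ with $N\ge n$, and let $\alpha\to0$. The ratios of the ordered $b_i$ tend to infinity. So $\tilde X$ is eventually the parallelepiped formed by its $n$ thinnest slabs, and all our inequalities become equalities. Bounded convergence gives

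**Theorem 1:**
*Let $m\ge n\ge2$, and let $N$ be binomial with parameters $m$ and $\frac12$. All sign-symmetric data satisfy $E_{m,n}(Z)=B_{m,n}$ and*

$$E_{m,n}(S)\ge 2n\,B_{m,n},\qquad E_{m,n}(f_{n-j})\ge 2^j\,E\binom{\min(N,n)}{j}\quad(1\le j\le n). \tag{7}$$

*Each bound is the infimum over the RSM-distributions, and is approached by $D_\alpha$ as $\alpha\to0$.*

## 3 Counting the Steps of One Stage

The Dimension-By-Dimension-Algorithm [6] admits the variables one at a time and stops as soon as it detects unboundedness. Stage $k$ begins at the optimum in $k-1$ variables, which lies on an edge of the polyhedron in $k$ variables. It moves to the improving end of this edge and continues with shadow-vertex pivots in the plane of $e_k$ and the projected objective.

Let $s_k$ be the number of vertices reached in stage $k$, and let $s_t=s_2+\dots+s_n$. Starting from the other end of the edge would add at most one step per stage, which does not affect (4).

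From now on we work in $\mathbb R^k$, and $X,a_i,v$ denote the data of stage $k$. They are again rotation-symmetric, and $D_\alpha$ projects to $D_\alpha$. After a random rotation we may replace the pair $e_k,v$ by independent standard Gaussian vectors $u,v$.

**Lemma 2:** *Almost surely, a vertex $x_\Delta$ is reached in stage $k$ if and only if*

$$v\in CC(a_\Delta,\sigma u),\qquad\text{where }\sigma=\operatorname{sgn}(u^Tx_\Delta). \tag{8}$$

*Proof.* Condition (8) says that $x_\Delta$ is optimal for some objective $v-\mu u$ with $\sigma\mu\ge0$. If the stage is never entered, then $v$ is unbounded on $X\cap u^\perp$, and no such vertex exists.

Otherwise the starting point lies in $u^\perp$ and is optimal on $X$ for some $v-\mu^*u$. The algorithm follows the optimal vertices as $\mu$ moves from $\mu^*$ to $0$. If $x_\Delta$ is optimal for $\mu\neq\mu^*$, adding the two optimality inequalities gives $\sigma(\mu^*-\mu)>0$. So $\mu$ lies between $\mu^*$ and $0$ exactly if $\sigma\mu\ge0$. ∎

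Thus $s_k$ is local, and we can evaluate it under $D_\alpha$ for $\alpha\to0$. In the limiting parallelepiped the widest slab, say the first, determines the sign of $u^Tx$ at every vertex. The optimum for $v-\mu u$ changes sides in slab $i$ at one value $\mu_i$. Hence $s_k-1$ counts the $\mu_i$ strictly between $0$ and $\mu_1$.

On the projective line of linear dependencies among $g_1,\dots,g_k,u,v$, the points $\mu_1,\mu_i,0,\infty$ are those omitting $g_1,g_i,u,v$ respectively. By exchangeability, $\{\mu_i,\infty\}$ separates $\{0,\mu_1\}$ with probability $\frac13$. Therefore

$$E(s_k)\to\frac{k+2}{3}\,B_{m,k}\qquad(\alpha\to0). \tag{9}$$

For $m\ge3n$ these limits add up to about $n^2/6$.

To treat general distributions we want to condition on the lengths of the $a_i$. So we now allow independent rotation-symmetric $a_i$ with different distributions. With $a_i^1$ denoting the first coordinate, put

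$$y_i(R)=P(R\,|a_i^1|>1),\qquad y_I=\prod_{i\in I}y_i .$$

For identical distributions, the next lemma is a form of a result of Campi and Garatti [9], and we use their moment argument.

**Lemma 3:** *Let $a_1,\dots,a_d,v$ be independent and rotation-symmetric in $\mathbb R^d$, with atomless marginals. For $\Delta=\{1,\dots,d\}$,*

$$P\big(v\in CC(a_\Delta),\ \|x_\Delta\|\le R\big)=2^{-d}y_\Delta(R). \tag{10}$$

*Proof.* Suppose first that all $y_i$ equal $y$, and put $q=\frac12y(\|x_\Delta\|)$. The formula $E(Z)=B_{m,d}$ from section 2, which also holds for $d=1$, says that for all $m\ge d$

$$\binom md E\big[1_{v\in CC(a_\Delta)}(1-q)^{m-d}\big]=\binom md\int_0^{1/2}(1-s)^{m-d}\,d(s^d).$$

These moments determine the distribution of $q$ on the event $v\in CC(a_\Delta)$. It has no atoms, and $y$ is nondecreasing, so (10) follows.

In general, both sides of (10) are symmetric and multilinear in the $d$ distributions. They agree whenever all arguments equal the same mixture. By polarization they agree everywhere. ∎

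Let $\Sigma_\Delta(R)$ be $2^k$ times the probability that (8) holds and $\|x_\Delta\|\le R$. A point of norm $R$ satisfies the remaining restrictions with probability $\phi_\Delta(R)=\prod_{i\notin\Delta}(1-\frac12y_i(R))$. Hence

$$E(s_k)=2^{-k}\sum_\Delta\int\phi_\Delta\,d\Sigma_\Delta,\qquad B_{m,k}=2^{-k}\sum_\Delta\int\phi_\Delta\,dy_\Delta. \tag{11}$$

Since $\phi_\Delta$ is nonincreasing,

$$\Sigma_\Delta(R)\ge c\,y_\Delta(R)\ \text{ for all }\Delta,R\quad\Longrightarrow\quad E(s_k)\ge c\,B_{m,k}. \tag{12}$$

All $k+1$ generators in (8) have a positive scalar product with $x_\Delta$. So, if (8) holds, the nonnegative representations of $v$ form a bounded segment, and each of its two ends omits one generator. Writing $\mathcal E_j$ for the event $v\in CC(a_{\Delta\setminus j},\sigma u)$, we obtain

$$\Sigma_\Delta(R)=\tfrac12y_\Delta(R)+\sum_{j\in\Delta}2^{k-1}P(\mathcal E_j,\ \|x_\Delta\|\le R). \tag{13}$$

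## 4 Comparison Along a Line

Fix $j\in\Delta$ and the vectors $a_i$ for $i\in I=\Delta\setminus j$. Let $L$ be their span, $e$ a unit normal of $L$, and $p$ their foot point. Then $x_\Delta$ lies on the line

$$x(\beta)=p+\|p\|\tan\beta\cdot e,\qquad |\beta|<\tfrac\pi2 .$$

Write $(u^Te,v^Te)=\rho(\cos\omega,\sin\omega)$, with $\omega$ uniform on $(-\frac\pi2,\frac\pi2)$ and $\rho$ of density $\frac12|\rho|e^{-\rho^2/2}$. From the components $u_L,v_L$ in $L$ form

$$w=\cos\omega\,v_L-\sin\omega\,u_L,\qquad z=\sin\omega\,v_L+\cos\omega\,u_L,\qquad \mu=\tan\omega .$$

Then $w,z,\rho,\mu$ are independent, $w$ and $z$ are standard Gaussian in $L$, and $\mu$ is standard Cauchy. Moreover

$$v=\frac{w}{\cos\omega}+\mu u,\qquad u=\cos\omega\,(z+\rho e-\mu w). \tag{14}$$

So $v\in CC(a_I)+\mathbb Ru$ means $w\in CC(a_I)$. Averaged over $a_I$, this event has probability $2^{1-k}$. Let $E^*$ denote expectation over $(a_I,w)$ conditional on it. On this event $h:=w^Tp$ is positive.

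By (14), $u^Tx(\beta)$ has the sign of

$$\gamma\cos\beta+\rho\sin\beta-\mu\kappa,\qquad\text{where }\gamma=\frac{z^Tp}{\|p\|},\quad\kappa=\frac{h}{\|x(\beta)\|}. \tag{15}$$

The event $\mathcal E_j$ requires in addition $\mu\,u^Tx_\Delta>0$. For $x_\Delta=x(\beta)$ this has conditional probability

$$Q(\beta,\kappa)=\frac1\pi E\arctan\frac{|\gamma\cos\beta+\rho\sin\beta|}{\kappa}. \tag{16}$$

Put $M(\kappa)=E\,e^{-\kappa|\gamma|}$ and $\beta_R=\arccos\min(1,\|p\|/R)$. We shall compare the two functions

$$F(R)=\sin\beta_R\cdot M\Big(\frac hR\Big),\qquad H(R)=\frac2\pi\int_0^{\beta_R}Q\Big(\beta,\frac{h\cos\beta}{\|p\|}\Big)d\beta, \tag{17}$$

and we write $H_I=E^*H$.

**Lemma 4:** *We have $E^*F=y_I$ and*

$$\Sigma_\Delta(R)\ge\tfrac12y_\Delta(R)+\sum_{j\in\Delta}\int_0^Ry_j\,dH_{\Delta\setminus j}. \tag{18}$$

*Proof.* Take $\beta=\beta_R>0$ and $\kappa=h/R$. By (15), $u^\perp$ meets the line at a point of norm at most $R$ exactly if $|\gamma\cos\beta-\mu\kappa|\le|\rho|\sin\beta$. Using $e^{-s^2/2}=Ee^{is\gamma'}$, we find for this event the probability

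$$E\exp\Big(-\frac{(\gamma\cos\beta-\mu\kappa)^2}{2\sin^2\beta}\Big)=E\exp\Big(-\frac{\gamma'^2\cot^2\beta}{2}-\frac{\kappa|\gamma'|}{\sin\beta}\Big)=F(R).$$

The meeting point is the basic solution for the projections of $a_I$ to $u^\perp$, and these projections have the same marginals as $a_I$. So Lemma 3 in dimension $k-1$ gives $E^*F=y_I$.

Next project $a_j$ to $Span(p,e)$. Let $r$ be the length of the projection and $\vartheta$ its uniformly distributed polar angle. Then $x_\Delta=x(\beta)$ means $\vartheta=\beta\pm\psi(\beta)$, where $\psi=\arccos\frac{1}{r\|x(\beta)\|}$. Wherever $r\|x(\beta)\|>1$, the conditional density of $\beta$ is therefore

$$\frac{|1+\psi'|+|1-\psi'|}{2\pi}\ge\frac1\pi.$$

Since $P(rR>1)\ge y_j(R)$, the density of $\beta$ is at least $y_j(\|x(\beta)\|)/\pi$. Now (13) and (16) give (18). ∎

We need three properties of $M(\kappa)=\sqrt{2/\pi}\int_0^\infty e^{-\kappa s-s^2/2}ds$:

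$$M'=\kappa M-\sqrt{2/\pi},\qquad -\kappa M'\le M,\qquad E\arctan\frac{|\gamma|}{\kappa}\ge M(\kappa). \tag{19}$$

The first is an integration by parts. The second holds because $\kappa M(\kappa)$ increases, as the substitution $s\to s/\kappa$ shows. For the third, combine $\arctan(c/\kappa)=\int_0^\infty e^{-\kappa s}\frac{\sin cs}{s}ds$ with

$$E\sin(s|\gamma|)=\sqrt{2/\pi}\;e^{-s^2/2}\int_0^se^{r^2/2}dr\ \ge\ \sqrt{2/\pi}\;s\,e^{-s^2/2}.$$

The variable $|\rho|$ is stochastically larger than $|\gamma'|$, and $|\gamma\cos\beta+c|$ increases stochastically with $|c|$. So (16) and (19) yield $Q\ge M(\kappa)/\pi$. At $\beta=\beta_R>0$ and $\kappa=h/R$ it follows that

$$RH'=\frac2\pi Q\cot\beta\ge\frac{2}{\pi^2}M\cot\beta,\qquad RF'=M\cos\beta\cot\beta-\kappa M'\sin\beta\le M\cot\beta+F.$$

Hence $H_I'\ge\frac2{\pi^2}(y_I'-y_I/R)$ almost everywhere. Summing over $j$, we get

$$\sum_jy_jH'_{\Delta\setminus j}\ge\frac2{\pi^2}\Big((k-1)y_\Delta'-\frac{k\,y_\Delta}{R}\Big)_+ . \tag{20}$$

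Now let the lengths be fixed: $a_i=\theta_i/b_i$, with $\theta_i$ uniform on the unit sphere. The function $-\ln P(|\theta_i^1|>s)$ vanishes at $0$ and is convex on $[0,1)$. For $k\ge3$ this follows from the log-concavity of the density, and for $k=2$ from the concavity of $\arccos$ on $[0,1]$. Consequently $Ry_\Delta'\ge y_\Delta\ln(1/y_\Delta)$, and (18) and (20) give

$$\Sigma_\Delta(R)\ge\tfrac12y_\Delta(R)+\frac2{\pi^2}\int_0^{y_\Delta(R)}\Big(k-1-\frac{k}{\ln(1/s)}\Big)_+ds. \tag{21}$$

The integrand is nonincreasing, and $\int_0^{1/e}(1-1/\ln\frac1s)\,ds>0.1484$. So $\Sigma_\Delta\ge0.03\,k\,y_\Delta$, and by (12) every RSM-distribution satisfies

$$E(s_k)\ge0.03\,k\,B_{m,k}. \tag{22}$$

When $y_\Delta(R)$ is small, (21) already shows the constant $2/\pi^2$. For the remaining values we need an exact calculation.

## 5 Exact Comparison for Gaussian Restrictions

Let $a_i=g_i/b_i$ with standard Gaussian $g_i\in\mathbb R^k$ and fixed $b_i>0$. Put $b=(b_i)_{i\in I}$, write $w=\sum_{i\in I}\lambda_ig_i$, and let $\Gamma$ be the Gram matrix of $g_I$. Then

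$$h=\lambda^Tb,\qquad\|p\|^2=b^T\Gamma^{-1}b .$$

The matrix $\Gamma$ is Wishart, and given $\Gamma$ the vector $\lambda$ is normal with covariance $\Gamma^{-1}$. Their joint density is proportional to $(\det\Gamma)^{1/2}\exp(-\frac12\operatorname{tr}\Gamma(\mathrm{Id}+\lambda\lambda^T))$. This has two consequences.

First, $\lambda$ has density proportional to $(1+\|\lambda\|^2)^{-(k+1)/2}$. Under the condition $\lambda\ge0$ we may therefore write

$$\lambda_i=\zeta_i/r, \tag{23}$$

where the $\zeta_i$ are distributed like $|\gamma|$, $r$ has density $re^{-r^2/2}$, and all are independent.

Second, given $\lambda$, the matrix $\Gamma$ is Wishart with $k+1$ degrees of freedom and scale $(\mathrm{Id}+\lambda\lambda^T)^{-1}$. For a $d\times d$ Wishart matrix with $\nu$ degrees of freedom and scale $C$, the ratio $b^TC^{-1}b/b^T\Gamma^{-1}b$ is chi-square with $\nu-d+1$ degrees of freedom [12, Theorem 3.2.12]. So, given $\lambda$,

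$$\frac{\|p\|}{R}=\frac\tau\chi,\qquad\text{where }\ \tau^2=\kappa^2+\|t\|^2,\quad \kappa=\frac hR,\quad t=\frac bR, \tag{24}$$

and $\chi$ has density $\sqrt{2/\pi}\,\chi^2e^{-\chi^2/2}$. The substitution $\chi^2=\tau^2+\eta^2$ turns this into the rule

$$E\big[f(\beta_R)1_{\|p\|<R}\,\big|\,\lambda\big]=e^{-\tau^2/2}\,E\Big[\eta\sqrt{\tau^2+\eta^2}\;f\Big(\arctan\frac\eta\tau\Big)\Big], \tag{25}$$

where $\eta$ is distributed like $|\gamma|$.

**Lemma 5:** *For Gaussian restrictions, $H_I-\frac2{\pi^2}y_I$ is nondecreasing.*

*Proof.* By (25), $E[F\mid\lambda]=e^{-\tau^2/2}M(\kappa)$. With (19) this gives

$$E[RF'\mid\lambda]=e^{-\tau^2/2}\Big((\tau^2-\kappa^2)M(\kappa)+\sqrt{2/\pi}\,\kappa\Big). \tag{26}$$

The density of $\rho$ is $\sqrt{\pi/2}\,|\rho|$ times the normal density. A rotation in (16) therefore shows

$$\pi Q=\sqrt{\pi/2}\;E\Big[|\gamma\sin\beta+\gamma'\cos\beta|\arctan\frac{|\gamma|}\kappa\Big].$$

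Insert $f=\frac2\pi Q\cot\beta$ into (25). Given $\gamma$, the mean of $|\gamma\eta+\gamma'\tau|$ is $\sqrt{2/\pi}\sqrt{\gamma^2+\tau^2}$. Hence

$$E[RH'\mid\lambda]=\frac2{\pi^2}\,e^{-\tau^2/2}\,E\Big[\tau\sqrt{\tau^2+\gamma^2}\,\arctan\frac{|\gamma|}{\kappa}\Big]. \tag{27}$$

Now we use the two elementary inequalities

$$\tau\sqrt{\tau^2+\gamma^2}\ge(\tau^2-\kappa^2)+\kappa\sqrt{\kappa^2+\gamma^2},\qquad \sqrt{\kappa^2+\gamma^2}\,\arctan\frac{|\gamma|}\kappa\ge|\gamma| .$$

The first holds because the left side has derivative at least $1$ with respect to $\tau^2$. The second says that an angle is at least its sine. Together with (19), they show that (27) is at least $2/\pi^2$ times (26). ∎

In high dimension this carries over to restrictions of fixed length.

**Lemma 6:** *Let $a_i=\theta_i/b_i$ with $\theta_i$ uniform on the unit sphere. As $k\to\infty$, uniformly in $b$ and in $R_1\le R$,*

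$$H_I(R)-H_I(R_1)\ge\frac2{\pi^2}\big(y_I(R)-y_I(R_1)\big)-o(1).$$

*Proof.* Take Gaussian vectors $g_i=\ell_i\theta_i$ with independent lengths $\ell_i$, and put $\hat b_i=b_i/E(\ell_i^{-1})$. Then $\|\hat b\|^2\ge(k-2)\|b\|^2$. The restriction $g_i^Tx\le\hat b_i$ reads $\theta_i^Tx\le b_i(1+\delta_i)$. Here the $\delta_i$ are independent of each other and of $(\theta_I,w)$, with mean $0$ and variance at most $2/(k-2)$. The event $w\in CC(a_I)$ is the same in both models. Denote the Gaussian quantities by $\hat h,\hat p$.

Since $\hat h/h-1$ is a convex combination of the $\delta_i$, its variance is $O(1/k)$.

Let $(z_i)$ be the basis of $L$ dual to $(\theta_i)$. Then $\hat p-p=\sum\delta_ib_iz_i$ has conditional second moment $O(1/k)\sum b_i^2\|z_i\|^2$. By sign symmetry, the condition $w\in CC(a_I)$ does not affect the distribution of $\|z_i\|$. As $1/\|z_i\|$ is the length of a planar projection of $\theta_i$, we have $P(\|z_i\|^2>ks)\le1/s$. Truncation at $s=k^2$ and Markov's inequality give $\sum b_i^2\|z_i\|^2\le k^{3/2}\|b\|^2$ with probability $1-o(1)$. So $\|\hat p-p\|^2\le k^{3/4}\|b\|^2$ with probability $1-o(1)$. On the other hand, (24) gives $\|\hat p\|^2\ge(k-2)\|b\|^2/\chi^2$.

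Thus $\hat h/h$ and $\|\hat p\|/\|p\|$ tend to $1$ in probability, uniformly in $b$. By (16) and (17), $F$ and $H$ are bounded, uniformly continuous functions of $\ln(h/R)$ and $\ln(\|p\|/R)$, and these functions do not depend on $k$. Their expectations in the two models therefore differ by $o(1)$, and Lemma 5 applies. ∎

## 6 The Best Case for the Complete Algorithm

We begin with the lower bound. Fix the lengths of the $a_i$ and a small $\delta>0$. If $y_\Delta(R)\le\delta$, then (21) gives

$$\Sigma_\Delta(R)\ge\frac2{\pi^2}\Big(k-1-\frac k{\ln(1/\delta)}\Big)y_\Delta(R).$$

If $y_\Delta(R)>\delta$, choose $R_1<R$ with $y_\Delta(R_1)=\delta^2$. All but at most $2\ln(1/\delta)/\delta$ indices satisfy $y_j(R_1)\ge e^{-\delta}$. For these we have $y_I(R)\ge y_\Delta(R)$ and $y_I(R_1)\le2\delta\,y_\Delta(R)$. By Lemma 6, each of them contributes at least

$$e^{-\delta}\Big(\frac2{\pi^2}(1-2\delta)\,y_\Delta(R)-o(1)\Big)$$

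to (18). Let first $k\to\infty$ and then $\delta\to0$. By (12), uniformly in $m$ and in the distribution,

$$E(s_k)\ge\Big(\frac2{\pi^2}-o(1)\Big)k\,B_{m,k}\qquad(k\to\infty). \tag{28}$$

It remains to show that $D_\alpha$ with $\alpha=n^{-1/2}$ attains this constant when $m\ge3n$.

We first fix the $b_i$ and put $t_i=b_i/R$. As in (24), $t$ collects the $t_i$ with $i\in I$. For a Gaussian $g_j$, the density of $\beta$ in the proof of Lemma 4, at a point of norm $R$, equals

$$\frac{e^{-t_j^2/2}}{\sqrt{2\pi}}\,E|t_j\tan\beta+\gamma|\ \le\ \frac{e^{-t_j^2/2}}{\pi}\big(1+2t_j|\tan\beta|\big).$$

Let $\Psi(\kappa)=\min(\sqrt{2/\pi}/\kappa,\ \pi/2)$. Since $\tau\sqrt{\tau^2+\gamma^2}\le\tau^2+\gamma^2/2$, the expectation on the right of (27) is at most $(1+\tau^2)\Psi(\kappa)$. Also $Q\le\Psi(\kappa)$ by (16), so (25) gives $E[Q1_{\|p\|<R}\mid\lambda]\le e^{-\tau^2/2}(1+\tau^2)\Psi(\kappa)$. Together,

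$$R\frac{d}{dR}\,2^{k-1}P(\mathcal E_j,\|x_\Delta\|\le R)\le\frac2{\pi^2}(1+2\pi t_j)e^{-t_j^2/2}\;E^*\big[e^{-\tau^2/2}(1+\tau^2)\Psi(\kappa)\big]. \tag{29}$$

By (23), $\kappa=\Lambda/r$ with $\Lambda=\sum_{i\in I}t_i\zeta_i$. The standard integrals

$$\int_0^\infty e^{-\frac{r^2}2-\frac{\Lambda^2}{2r^2}}dr=\sqrt{\tfrac\pi2}\,e^{-\Lambda},\qquad\int_0^\infty r^2e^{-\frac{r^2}2-\frac{\Lambda^2}{2r^2}}dr=\sqrt{\tfrac\pi2}\,(1+\Lambda)e^{-\Lambda}$$

give the following bounds for the averages over $r$:

$$E_r\big[e^{-\kappa^2/2}\kappa^2\Psi\big]\le\Lambda e^{-\Lambda},\qquad E_r\big[e^{-\kappa^2/2}\Psi\big]\le\min\Big(\frac{1+\Lambda}{\Lambda}e^{-\Lambda},\frac\pi2\Big)\le\Big(1+\frac7{1+\Lambda}\Big)e^{-\Lambda}.$$

Hence the last factor in (29) is at most

$$E_\zeta\Big[e^{-\|t\|^2/2-\Lambda}\Big(\Lambda+\|t\|^2+8+\frac{7\|t\|^2}{1+\Lambda}\Big)\Big]. \tag{30}$$

Now let $R\le1$ and average over the $b_i$. Each $t_i$ has density $\alpha R^\alpha s^{\alpha-1}$ on $[0,1/R]$. The common marginal function is

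$$y(R)=P(|\gamma|>t_i)=E\,e^{-t_i^2/2-t_i\zeta_i},\qquad\text{and}\qquad 0.3\,R^\alpha\le y(R)\le R^\alpha.$$

Since $1-M(s)\le s$ and $E[t_je^{-t_j^2/2}]=O(\alpha R^\alpha)$, the mean of $(1+2\pi t_j)e^{-t_j^2/2}$ is at most $(1+O(\alpha))\,y$.

To evaluate (30), reweight each pair $(t_i,\zeta_i)$ by $e^{-t_i^2/2-t_i\zeta_i}/y$. The pairs remain independent, and $t_i^2+t_i\zeta_i$ now has mean $Ry'/y$. The event $\frac12\le t_i\le1\le\zeta_i\le2$ has probability at least $c\alpha$, with an absolute $c>0$. So $Ry'/y\ge c\alpha/2$.

Moreover, $2(\Lambda-t_i\zeta_i)$ dominates a binomial variable with parameters $k-2$ and $c\alpha$. Hence $(1+\Lambda-t_i\zeta_i)^{-1}$, which is independent of $t_i$, has mean $O(\frac1{\alpha k})$. It follows that the mean of (30) is at most

$$\Big(1+O\Big(\frac1{\alpha k}\Big)\Big)(k-1)\,y^{k-2}\,Ry'.$$

Insert both means into (29), integrate, and use (13). For $R\le1$, $\alpha=n^{-1/2}$ and $2\le k\le n$ we obtain

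$$\Sigma_\Delta(R)\le\Big(\frac12+\frac{2(k-1)}{\pi^2}\Big(1+O\big(\alpha+\tfrac1{\alpha k}\big)\Big)\Big)y(R)^k\le\Big(\frac{2k}{\pi^2}+O(\sqrt n)\Big)y(R)^k. \tag{31}$$

By (11) and the monotonicity of $\phi_\Delta$, the vertices of norm at most $1$ contribute at most $2k/\pi^2+O(\sqrt n)$ to $E(s_k)$.

For the other vertices we use $y(1)\ge1-E(b_i)\ge1-\alpha$, and $\Sigma_\Delta\le k$, which follows from (13) and $Q\le\frac12$. For $m\ge3n$, Hoeffding's inequality bounds their contribution by

$$k\binom mk2^{-m}(1+\alpha)^m\le k\,e^{-m/18+\alpha m}=o(1).$$

Finally we add up the stages. In (22) we use $\sum_{k=2}^nkB_{m,k}\ge\sum_{k=2}^nkB_{n,k}\ge n^2/8$. In (28) we use $B_{m,k}\ge1-e^{-m/18}$ for $m\ge3n$. This proves

**Theorem 2:**
*For every RSM-distribution and all $m\ge n\ge2$, the Dimension-By-Dimension-Algorithm needs on average at least $n^2/300$ steps. For $n\to\infty$, uniformly in $m\ge3n$,*

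$$\inf_{RSM}E_{m,n}(s_t)=\Big(\frac1{\pi^2}+o(1)\Big)\,n^2. \tag{32}$$

*In this range, the distribution $D_\alpha$ with $\alpha=n^{-1/2}$ satisfies $E_{m,n}(s_t)\le n^2/\pi^2+O(n^{3/2})$.*

## References

[1] Adler, I., Megiddo, N. (1985): *A Simplex Algorithm Whose Average Number of Steps Is Bounded Between Two Quadratic Functions of the Smaller Dimension*, Journal of the ACM 32, p. 871–895.

[2] Bárány, I., Lovász, L. (1982): *Borsuk's Theorem and the Number of Facets of Centrally Symmetric Polytopes*, Acta Mathematica Academiae Scientiarum Hungaricae 40, p. 323–329.

[3] Black, A.E., Criado, F. (2024): *Random Shadows of Fixed Polytopes*, arXiv:2406.06936.

[4] Bonnet, G., Dadush, D., Grupel, U., Huiberts, S., Livshyts, G. (2022): *Asymptotic Bounds on the Combinatorial Diameter of Random Polytopes*, Proceedings of the 38th Symposium on Computational Geometry.

[5] Borgwardt, K.H. (1987): *The Simplex Method – A Probabilistic Analysis*, Springer-Verlag.

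[6] Borgwardt, K.H. (1998): *Ideas Leading to a Better Bound on the Average Number of Pivot Steps for Solving an LP*, Operations Research Proceedings 1997, p. 1–12.

[7] Borgwardt, K.H. (1999): *A Sharp Upper Bound for the Expected Number of Shadow Vertices in LP-Polyhedra Under Orthogonal Projection on Two-Dimensional Planes*, Mathematics of Operations Research 24, p. 544–603.

[8] Borgwardt, K.H., Huhn, P. (1999): *A Lower Bound on the Average Number of Pivot-Steps for Solving Linear Programs, Valid for All Variants of the Simplex-Algorithm*, Mathematical Methods of Operations Research 49, p. 175–210.

[9] Campi, M.C., Garatti, S. (2008): *The Exact Feasibility of Randomized Solutions of Uncertain Convex Programs*, SIAM Journal on Optimization 19, p. 1211–1230.

[10] Carnal, H. (1970): *Die konvexe Hülle von n rotationssymmetrisch verteilten Punkten*, Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete 15, p. 168–176.

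[11] Kabluchko, Z., Marynych, A., Temesvari, D., Thäle, C. (2019): *Cones Generated by Random Points on Half-Spheres and Convex Hulls of Poisson Point Processes*, Probability Theory and Related Fields 175, p. 1021–1061.

[12] Muirhead, R.J. (1982): *Aspects of Multivariate Statistical Theory*, Wiley.

[13] Stanley, R.P. (1987): *On the Number of Faces of Centrally-Symmetric Simplicial Polytopes*, Graphs and Combinatorics 3, p. 55–66.

[14] Wendel, J.G. (1962): *A Problem in Geometric Probability*, Mathematica Scandinavica 11, p. 109–111.
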